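# The Worst-Case Value of Momentum Centering in Asynchronous Adaptive Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many iterations ACProp and its uncentered counterpart (element-wise AdaShift with delay one) need in the worst case to reach gradient norm $\delta$. The objective is $L$-smooth with range at most $\Delta$, and the dimension is unrestricted unless stated. The decay rates $\beta_1,\beta_2\in(0,1)$ are fixed, and $\delta$ and the stabilizer $\epsilon$ are small compared with $\sqrt{L\Delta}$.

With exact gradients and $\kappa=\delta/\epsilon\ge1$, the answers in units of $L\Delta/\delta^2$ are as follows. AdaShift needs $\Theta(\kappa)$ iterations with its best learning-rate schedule. ACProp needs $\Theta(\kappa^{2/3})$ with its best non-increasing schedule, already in dimension two, and $\Theta(\log(2+\kappa))$ if the schedule may be pulsed. No other bounded element-wise predictor of the gradient improves either of ACProp's bounds. In dimension one the order reverses for non-increasing schedules: AdaShift needs $\Theta(1)$ and ACProp needs $\Theta(\kappa^{1/2})$, provided $L\Delta/\delta^2$ exceeds a constant times $\log(2+\kappa)$.

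For non-increasing schedules we also give matching bounds at every noise level $\sigma$. The gain from centering peaks at $\kappa^{2/3}$ and falls to a constant once $\sigma\ge\delta$, and ACProp matches SGD only if $\epsilon\gtrsim\delta+\sigma$.

## 1 Introduction

Adaptive optimizers divide each coordinate of the gradient by a running estimate of its size. Zhuang et al. [1] sort them along two axes. An optimizer is *asynchronous* if its denominator excludes the current gradient. It is *centered* if the denominator averages squared deviations from the momentum, as in AdaBelief [3], instead of squared gradients. Their ACProp has both properties, while AdaShift [2] has only the first.

They prove an $O(1/\sqrt T)$ rate for ACProp, which is the optimal dependence on $T$ [5]. From the constants in this upper bound, they estimate that centering gives a speed-up of about $(\sqrt{\mu^2+\sigma^2}+\epsilon)/(\sigma+\epsilon)$, where $\mu$ is the mean gradient.

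This estimate treats the gradient distribution as stationary. However, the optimizer's own movement changes the gradient, and a centered denominator cannot tell that change from noise. We ask how much centering really gains, and whether a sharper analysis, a different schedule or a different way of centering could gain more. We keep $\epsilon$ as a parameter, since it is usually fixed far below the size of the gradients.

**Table 1.** Worst-case complexity with exact gradients, in units of $L\Delta/\delta^2$, for $\kappa=\delta/\epsilon\ge1$. All entries are tight up to constants. The last row assumes $L\Delta/\delta^2\ge C\log(2+\kappa)$.

| Schedule | Dimension | Async-Uncenter (AdaShift) | Async-Center (ACProp) |
|---|---|---|---|
| Non-increasing | unrestricted | $\kappa$ | $\kappa^{2/3}$ |
| Arbitrary | unrestricted | $\kappa$ | $\log(2+\kappa)$ |
| Non-increasing | one | $1$ | $\kappa^{1/2}$ |

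Under the assumptions of Section 2, our contributions are the following.

- **Exact gradients.** We prove Table 1. The estimate of [1] predicts a gain of order $\kappa$. The worst-case gain is $\kappa^{1/3}$ with non-increasing schedules, and $\kappa/\log(2+\kappa)$ with arbitrary ones.
- **Limits of centering.** The lower bounds for ACProp in the first two rows hold for every bounded element-wise predictor. The moving average is therefore an optimal way to center, up to constants.
- **Noisy gradients.** For non-increasing schedules we find the complexity of both methods jointly in $L,\Delta,\delta,\sigma,\epsilon$. In particular, the squared condition number of the preconditioner in the bound of [1] cannot be removed.

## 2 Overview of algorithms

### 2.1 Notations

- **Objective.** $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and $\sup f-\inf f\le\Delta$, as in [1, Thm. 4.1]. Hence $\|\nabla f\|^2\le2L\Delta$ everywhere. We write $G_t=\nabla f(x_t)$.
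- **Gradients.** Given the past, $g_t$ has mean $G_t$, and $\|g_t-G_t\|^2$ has mean at most $\sigma^2$. Reference [1] also assumes $\|g_t\|\le M_g$. Our upper bounds do not need this, and our hard instances satisfy it with $M_g=5\delta+\sigma$.
- **Scales.** $T_0=L\Delta/\delta^2$ and $\kappa=\delta/\epsilon$.
- **Constants.** The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\beta_1,\beta_2\in(0,1)$ and on the numbers $\nu,\Lambda$ below.
- **Standing assumption.** $\delta^2\le c_0L\Delta$ for a small enough constant $c_0$, and $0<\epsilon\le\sqrt{L\Delta}$.

### 2.2 Algorithms

Starting from $s_0=0$, all methods perform the element-wise update

$$x_{t+1}=x_t-\frac{\alpha_t\,g_t}{\sqrt{s_{t-1}}+\epsilon},\qquad s_t=\beta_2s_{t-1}+(1-\beta_2)r_t^2. \tag{1}$$

This is the form analyzed in [1, Sec. 4], without bias correction. The methods differ in the residual $r_t$.

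**AdaShift (Async-Uncenter).** $r_t=g_t$.

**ACProp (Async-Center).** $r_t=g_t-m_t=\beta_1(g_t-m_{t-1})$, where $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $m_0=0$.

**General centering rule.** $r_t=\nu(g_t-p_t)$ for a constant $\nu>0$. The prediction $p_t$ applies one deterministic function to the past observations of each coordinate. It satisfies $p_1=0$ and, element-wise, $|p_t|\le\Lambda\max_{k<t}|g_k|$. The function may be nonlinear and may depend on $t$. Both methods above are examples, as is extrapolation from the last few gradients.

**Complexity.** Let $N$ be the least $T$ for which some deterministic schedule $\alpha_1,\dots,\alpha_T\ge0$ guarantees

$$\Pr\Big(\min_{t\le T}\|G_t\|\le\delta\Big)\ge\tfrac12$$

on every problem. The schedule may depend on all parameters. Define $N^\downarrow\ge N$ in the same way for non-increasing schedules, which include the power schedules of [1]. Tuned SGD needs $O(T_0(1+\sigma^2/\delta^2))$ iterations [4].

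## 3 Analysis with exact gradients

Throughout this section $\sigma=0$. All proofs are in the appendix.

### 3.1 Async-Uncenter vs Async-Center

**Theorem 3.1.** *Let $\sigma=0$ and $\kappa\ge1$.*

*(a) For AdaShift, $N\asymp N^\downarrow\asymp T_0\kappa$.*

*(b) For ACProp, $N^\downarrow\asymp T_0\kappa^{2/3}$. This also holds in each fixed dimension $d\ge2$.*

*(c) For every centering rule, $N^\downarrow\gtrsim T_0\kappa^{2/3}$.*

The exponent $2/3$ has a simple source. A coordinate with constant gradient $u$ is predicted perfectly, so its denominator falls to $\epsilon$. Stability then forces $\alpha\lesssim\epsilon/L$. At this learning rate the coordinate moves by $u/L$ per step and lowers $f$ by $u^2/L$.

That movement lets a second partial derivative, of size about $\delta$, change unpredictably by $u$ at each step. The second denominator thus stays near $u$, and the second coordinate lowers $f$ by only $\epsilon\delta^2/(uL)$. The total progress is smallest at $u=(\epsilon\delta^2)^{1/3}$, where it is of order $\kappa^{-2/3}\delta^2/L$.

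### 3.2 Non-increasing vs pulsed schedules

**Theorem 3.2.** *Let $\sigma=0$. For ACProp, $N\asymp T_0\log(2+\kappa)$. For every centering rule, $N\gtrsim T_0\log(2+\kappa)$.*

The optimal schedule takes one step with $\alpha_t=\epsilon/L$ and then sets $\alpha_t=0$ for $O(\log(2+\kappa))$ iterations. During the pause the gradient is constant, so a centered denominator forgets the last move. An uncentered denominator converges to the size of the gradient instead, and Theorem 3.1(a) shows that no schedule repairs this.

### 3.3 Centering can hurt

**Theorem 3.3.** *Let $\sigma=0$, $\kappa\ge1$ and $d=1$. For AdaShift, $N^\downarrow\asymp T_0$. If $T_0\ge C\log(2+\kappa)$ for a large enough $C$, then for ACProp, $N^\downarrow\asymp T_0\kappa^{1/2}$.*

In one dimension an uncentered denominator stays above order $\delta$ until the goal is reached, so AdaShift can use $\alpha\asymp\delta/L$. A centered denominator has no such floor.

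## 4 Analysis with noisy gradients

**Theorem 4.1.** *For every $\sigma\ge0$,*

$$N^\downarrow_{\rm ACProp}\asymp T_0\Big[1+\frac{\sigma^2}{\delta^2}+\Big(\frac\delta\epsilon\Big)^{2/3}+\frac{\sigma^4}{\epsilon^2\delta^2}\Big], \tag{2}$$

$$N_{\rm AdaShift}\asymp N^\downarrow_{\rm AdaShift}\asymp T_0\Big[1+\frac{\sigma^2}{\delta^2}+\frac\delta\epsilon+\frac{\sigma^2}{\epsilon^2}+\frac{\sigma^4}{\epsilon^2\delta^2}\Big]. \tag{3}$$

*Constant learning rates attain both upper bounds. The lower bound in (2) holds for every centering rule. Except for the term $(\delta/\epsilon)^{2/3}$, it also holds for arbitrary schedules.*

**Gain from centering.** For $\epsilon\le\delta$, dividing (3) by (2) gives the following orders.

| Noise level | $N^\downarrow_{\rm AdaShift}/N^\downarrow_{\rm ACProp}$ |
|---|---|
| $\sigma\le(\epsilon\delta)^{1/2}$ | $\kappa^{1/3}$ |
| $(\epsilon\delta)^{1/2}\le\sigma\le(\epsilon\delta^2)^{1/3}$ | $(\sigma/\epsilon)^2\kappa^{-2/3}$ |
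| $(\epsilon\delta^2)^{1/3}\le\sigma\le\delta$ | $(\delta/\sigma)^2$ |
| $\sigma\ge\delta$ | $1$ |

The largest gain is $\kappa^{2/3}$, and it occurs at the nonzero noise level $\sigma=(\epsilon\delta^2)^{1/3}$.

**Constants in the known upper bound.** Let the preconditioner lie between $C_lI$ and $C_uI$. After its learning rate is optimized, the proof of [1, Thm. 4.1] requires at least order $(C_u/C_l)^2L\Delta\sigma^2/\delta^4$ iterations.

For $\sigma\ge\delta+\epsilon$, our hard instance has $C_u/C_l\lesssim\sigma/\epsilon$, and it forces order $(\sigma/\epsilon)^2L\Delta\sigma^2/\delta^4$ iterations under every schedule. The rate in $T$ is thus optimal, as [1] states, but the squared ratio is real. By (2), ACProp with a non-increasing schedule matches the SGD bound exactly when $\epsilon\gtrsim\delta+\sigma$.

**Theorem 4.2.** *For ACProp and every $\sigma\ge0$, a pulsed schedule gives*

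$$N\lesssim T_0\log(2+\kappa)\Big(1+\frac\sigma\epsilon\Big)\Big[1+\frac{\sigma^2}{\delta^2}\Big(1+\frac\sigma\epsilon\Big)\Big].$$

*If $\sigma^3\ge\epsilon\delta^2$, then $N\asymp N^\downarrow$, so pulses do not help.*

**Remark.** For $0<\sigma^3<\epsilon\delta^2$ we do not determine $N$ for ACProp in general. The hard instance for Theorem 3.1(a) has dimension $1+\lceil\kappa\rceil$, and the noisy instances have dimension $O(T^2)$. The corresponding complexities in a fixed dimension remain open. We do not track the dependence on $\beta_1,\beta_2$.

## 5 Related Works

Upper bounds for asynchronous methods with polynomial dependence on $1/\epsilon$ appear in [1, 10, 11].

The closest comparison of centered and uncentered denominators is by Patitucci and Mokhtari [8], for synchronous methods. Assuming that the variance estimate has stabilized at a positive value, they obtain $O(\delta^{-2})$ iterations with centering. Without centering, they obtain $\Omega(d\delta^{-2})$ under a $1/\sqrt t$ schedule. Our use of many small coordinates against AdaShift is in the spirit of their sign-descent comparison. We make no assumption on the denominator, and the exponents $2/3$ and $1/2$ arise from its response to the optimizer's own motion.

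Building a slow example by prescribing a trajectory and interpolating goes back at least to Cartis, Gould and Toint [12]; see also [13]. Drori and Shamir [6] use noise in fresh coordinates to prove lower bounds for SGD. Crawshaw and Liu [7] inject noise into one coordinate per step, and prove a lower bound for decorrelated AdaGrad under relaxed smoothness that contains the factor $\sigma^2/\epsilon^2$. Appendix C borrows this device and extends it to forgetting denominators, arbitrary schedules and arbitrary predictors. Kim and Fan [9] offset Adam's progress with a control coordinate to prove a lower bound for a shared $\epsilon$ under heavy-tailed noise.

To our knowledge, the complexities of ACProp in Table 1, the formulas (2) and (3), and the optimality of the moving average among centering rules are new.

## 6 Conclusion

With exact gradients and unrestricted dimension, centering lowers the cost of a small stabilizer from $\kappa$ to $\kappa^{2/3}$ under non-increasing schedules, and to a logarithm under pulsed ones. No centering rule in our class does better. The advantage reverses in one dimension for non-increasing schedules, and it is only a constant factor once the noise exceeds the target accuracy.

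## A Upper bounds

### A.1 Size of the denominator

Let $\rho_t=\|\sqrt{s_{t-1}}\|_\infty$. Subadditivity of the square root gives

$$\rho_t\le\sum_{k<t}\beta_2^{(t-1-k)/2}\|r_k\|. \tag{4}$$

For ACProp, $r_t=\beta_1(r_{t-1}+g_t-g_{t-1})$ with $r_0=g_0=0$. Fix $\beta\in(\max\{\beta_1,\sqrt{\beta_2}\},1)$. Substituting this recursion into (4) gives

$$\rho_t\lesssim\sum_{k<t}\beta^{t-k}\|g_k-g_{k-1}\|. \tag{5}$$

Both inequalities also apply to each coordinate separately.

### A.2 Constant learning rate

Take $\alpha_t=\theta\epsilon/L$ with $\theta\le1$, and put $B_t=\operatorname{diag}\big(\epsilon/(\sqrt{s_{t-1}}+\epsilon)\big)\preceq I$. The matrix $B_t$ is determined by the past, and $\|B_tG_t\|^2\le\langle G_t,B_tG_t\rangle$. Smoothness therefore gives

$$\mathbb E f(x_{t+1})\le\mathbb E f(x_t)-\frac{\theta}{2L}\mathbb E\langle G_t,B_tG_t\rangle+\frac{\theta^2\sigma^2}{2L}.$$

Given $0<q\le\delta^2$, choose $\theta=\min\{1,q/\sigma^2\}$ and $T=\lceil L\Delta/(\theta q)\rceil$. Then

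$$T\lesssim S(q):=\frac{L\Delta}{q}\Big(1+\frac{\sigma^2}{q}\Big),\qquad \frac1T\sum_t\mathbb E\langle G_t,B_tG_t\rangle\le\frac{2L\Delta}{\theta T}+\theta\sigma^2\le3q.$$

Let $\bar G$ and $\bar\rho$ be the time averages of $\mathbb E\|G_t\|$ and $\mathbb E\rho_t$. Since $\|G_t\|^2\le\langle G_t,B_tG_t\rangle(1+\rho_t/\epsilon)$, Cauchy–Schwarz yields

$$\bar G^2\le3q\,(1+\bar\rho/\epsilon). \tag{6}$$

By Markov's inequality, it suffices to show $\bar G\le\delta/2$.

**AdaShift.** By (4), $\bar\rho\lesssim\bar G+\sigma$. Take $q=c\min\{\delta^2,\epsilon\delta^2/\sigma,\epsilon\delta\}$. Then (6) gives $\bar G^2\le Cc(\delta^2+\delta\bar G)$, so $\bar G\le\delta/2$ for small $c$. Expanding $S(q)$ and using $\sigma/\epsilon\le1+\sigma^2/\epsilon^2$ gives the upper bound in (3).

**ACProp.** For $k\ge2$,

$$\mathbb E\|g_k-g_{k-1}\|\le2\sigma+L\,\mathbb E\|x_k-x_{k-1}\|\le3\sigma+\mathbb E\langle G_{k-1},B_{k-1}G_{k-1}\rangle^{1/2}.$$

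Also $\mathbb E\|g_1\|\le\sigma+\sqrt{2L\Delta}$, and $\sqrt{L\Delta}/T\le\sqrt{L\Delta/T}\le\sqrt q$. Hence (5) gives $\bar\rho\lesssim\sigma+\sqrt q$.

With $q=c\min\{\delta^2,\epsilon\delta^2/\sigma,(\epsilon\delta^2)^{2/3}\}$ and small $c$, (6) gives $\bar G\le\delta/2$. Writing $\psi=\sigma/(\epsilon\delta^2)^{1/3}$, we have

$$S(q)\asymp T_0\big[1+\sigma^2/\delta^2+\kappa^{2/3}(1+\psi+\psi^2+\psi^4)\big].$$

Since $\psi,\psi^2\le1+\psi^4$ and $\kappa^{2/3}\psi^4=\sigma^4/(\epsilon^2\delta^2)$, this is the upper bound in (2).

### A.3 Pulsed learning rate

Choose an integer $P\ge2$ with $\beta^P\le1/\kappa$ and $P\lesssim\log(2+\kappa)$. Let $\alpha_t=\theta\epsilon/L$ when $P$ divides $t$, and $\alpha_t=0$ otherwise. Use $\lceil L\Delta/(\theta q)\rceil$ pulses. Then (6) holds with the averages taken over the pulses.

The true gradient has a constant value $G^{(i)}$ for $(i-1)P<t\le iP$. Set $G^{(0)}=0$. By (5),

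$$\mathbb E\rho_{jP}\lesssim\sigma+\sum_{i\le j}\beta^{(j-i+1)P}\,\mathbb E\big(\|G^{(i)}\|+\|G^{(i-1)}\|\big).$$

Thus $\bar\rho\lesssim\sigma+\beta^P\bar G\le\sigma+\epsilon\bar G/\delta$. With $q=c\delta^2/(1+\sigma/\epsilon)$, (6) again gives $\bar G^2\le Cc(\delta^2+\delta\bar G)$. The run has $O(P\,S(q))$ iterations, which proves the upper bounds in Theorems 3.2 and 4.2.

### A.4 Dimension one

Let $\sigma=0$ and $\epsilon\le\delta$, and suppose $|G_t|>\delta$ for all $t\le T$. Write $D_t=\rho_t+\epsilon$ and $v_t=\alpha|G_t|/D_t$. Whenever $\alpha/D_t\le1/L$, step $t$ lowers $f$ by at least $|G_t|v_t/2$. Note that $|G_1|\lesssim\sqrt{L\Delta}\le L\Delta/\delta$.

**ACProp.** Take $\alpha=\epsilon/L$. Then $\sum v_t\le2\Delta/\delta$, and (5) gives $\sum D_t\le T\epsilon+CL\Delta/\delta$. Since $v_tD_t\ge\alpha\delta$, Cauchy–Schwarz gives $T^2\alpha\delta\le(\sum v_t)(\sum D_t)$. This yields $T^2\le2T_0T+CT_0^2\kappa$, so $T\lesssim T_0\kappa^{1/2}$.

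**AdaShift.** Take $\alpha=\sqrt{1-\beta_2}\,\delta/L$. For $t\ge2$ we have $\alpha/D_t\le1/L$, so $\sum_{t\ge2}G_t^2/D_t\le2\Delta/\alpha$.

Assume $T-1\ge T_0$, and let $U=\sum_{t\ge2}|G_t|\ge(T-1)\delta$. Then $|G_1|\lesssim U$, and (4) gives $\sum_{t\ge2}D_t\lesssim U$. Cauchy–Schwarz gives $U^2\lesssim U\Delta/\alpha$, so $T\lesssim T_0$.

## B Lower bounds with exact gradients

### B.1 Interpolation

We use the following extension theorem [14, 15]. Let $M>0$, and suppose that $F:E\to\mathbb R$ and $G:E\to\mathbb R^d$, defined on a set $E\subset\mathbb R^d$, satisfy

$$F(y)-F(x)-\tfrac12\langle G(x)+G(y),y-x\rangle\le\tfrac M4\|x-y\|^2-\tfrac1{4M}\|G(x)-G(y)\|^2 \tag{7}$$

for all $x,y\in E$. Then some $f$ with $M$-Lipschitz gradient has $f=F$ and $\nabla f=G$ on $E$.

Put $K=L/5$ and $\Gamma=\Delta/26$.

**Lemma B.1.** *Let $E$ be finite, with $|F|\le\Gamma$ and $\|G\|^2\le K\Gamma$. Suppose that for all $x,y\in E$,*

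$$\|G(x)-G(y)\|\le K\|x-y\|,\qquad|F(y)-F(x)-\langle G(x),y-x\rangle|\le K\|x-y\|^2. \tag{8}$$

*Then some $L$-smooth $f$ with range at most $\Delta$ has these values and gradients.*

*Proof.* Let $R=\sqrt{\Gamma/K}$, so that $|F|\le KR^2$ and $\|G\|\le KR$. Add to $E$ every point at distance at least $2R$ from it, with $F=0$ and $G=0$ there. Condition (8) still holds.

By (8), the left side of (7) is at most $K\|x-y\|^2$. For $M=5K$, the right side is at least $(5/4-1/20)K\|x-y\|^2$. So an $L$-smooth extension $f$ exists.

It vanishes at the added points. Every other point is within $2R$ of the original set, so there $|f|\le KR^2+2KR^2+10KR^2=\Delta/2$. ∎

**Lemma B.2.** *Let $e,e'$ be orthonormal. Suppose that the steps $d_t=x_t-x_{t+1}$ and the vectors $G_t$ lie in the quadrant $\{ve+we':v,w\ge0\}$. Assume $\|G_t\|^2\le K\Gamma$, $\|G_{t+1}-G_t\|\le K\|d_t\|/4$, and*

$$\sum_{t<T}\varphi_t\le\Gamma,\qquad\text{where}\quad\varphi_t=\big(\langle G_t,d_t\rangle-\tfrac K4\|d_t\|^2\big)_+.$$

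*Then some $L$-smooth $f$ with range at most $\Delta$ has $\nabla f(x_t)=G_t$ for all $t\le T$.*

*Proof.* Set $F_1=0$ and $F_{t+1}=F_t-\varphi_t$. Then $F_{t+1}-F_t+\langle G_t,d_t\rangle\in[0,K\|d_t\|^2/4]$.

Fix $j<k$, and let $\ell=\sum_{j\le t<k}\|d_t\|$. The steps lie in a quadrant, so $\ell\le\sqrt2\|x_j-x_k\|$. Any two gradients with indices in $[j,k]$ differ by at most $K\ell/4$. Summing along the path, the remainder in (8) at either endpoint is at most $K\ell^2/4+K\ell^2/4\le K\|x_j-x_k\|^2$. Apply Lemma B.1. ∎

### B.2 The adversary

Fix a centering rule and a schedule. Let $e$ be the first coordinate vector, and let $e'=(1,\dots,1)/\sqrt n$ on a block of $n$ other coordinates. We feed the update (1) the gradients

$$G_t=\gamma_te+ue',\qquad\gamma_t\in[2\delta,4\delta],\quad0\le u\le\delta.$$

When $u=0$ the block is omitted. Let $D_t$ be the denominator of the first coordinate, and $D'_t$ the common denominator in the block. The step is $d_t=v_te+w_te'$, where

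$$v_t=\alpha_t\gamma_t/D_t,\qquad w_t=\alpha_tu/D'_t.$$

Unless stated otherwise, $n=\lceil u^2/\epsilon^2\rceil$. Each gradient entry in the block is then at most $\epsilon$, so $D'_t\asymp\epsilon$.

Set $\gamma_1=3\delta$ and $\omega_t=\min\{\delta,K\|d_t\|/4\}$. Let $\gamma_{t+1}$ be a point of $[2\delta,4\delta]\cap[\gamma_t-\omega_t,\gamma_t+\omega_t]$ that is farthest from the rule's prediction. This interval has length at least $\omega_t$, so the residual has size at least $\nu\omega_t/2$. Together with (1), this gives

$$D_{t+2}\gtrsim\omega_t,\qquad D_{t+1}\ge\sqrt{\beta_2}\,D_t,\qquad D'_{t+1}\ge\sqrt{\beta_2}\,D'_t. \tag{9}$$

Maximizing a quadratic shows that $\varphi_t\le\|G_t\|^2/K\lesssim\delta^2/L$ for every $t$. It also shows that for $a,b\ge0$,

$$\gamma_tv_t\le aw_t+b\quad\Longrightarrow\quad\varphi_t\le(a+u)^2/K+b. \tag{10}$$

Suppose we prove, for some $X\ge1$, that

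$$\sum_{t<T}\varphi_t\lesssim\frac{\delta^2}{L}\Big(1+\frac TX\Big). \tag{11}$$

Then Lemma B.2 applies whenever $T\le cT_0X$. By induction, the run on the resulting $f$ is the prescribed one, and all its gradients have norm at least $2\delta$. So the complexity is $\gtrsim T_0X$. It remains to prove (11) in each case.

### B.3 Bounding the total decrease

**(i) Any rule, any schedule: $X=1$.** Take $u=0$ and use $\varphi_t\lesssim\delta^2/L$. This instance is one-dimensional.

**(ii) AdaShift, any schedule, $\kappa\ge1$: $X=\kappa$.** Take $u=\sqrt{\epsilon\delta}$. For $t\ge2$ we have $D_t\gtrsim\delta$. Hence

$$\gamma_tv_t\lesssim\delta\alpha_t\lesssim(\delta\epsilon/u)w_t=uw_t.$$

By (10), $\varphi_t\lesssim u^2/L=\delta^2/(L\kappa)$.

**(iii) Any rule, non-increasing schedule, $\kappa\ge1$: $X=\kappa^{2/3}$.** Take $u=(\epsilon\delta^2)^{1/3}\in[\epsilon,\delta]$. Let $\lambda_t=D'_t/u$, so that $\alpha_t=\lambda_tw_t$. We use only the two bounds

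$$\lambda_t\lesssim1,\qquad\sum_{t\le T}\lambda_t\lesssim1+T\epsilon/u. \tag{12}$$

They hold for every rule, because $D'_t\asymp\epsilon$. For ACProp they also hold with $n=1$, because (5) then gives $D'_t\le\epsilon+Cu\beta^t$. This is the two-dimensional instance.

Let $t\ge3$ and $\alpha_t>0$. Monotonicity of the schedule and (9) give $w_t\le w_{t-2}/\beta_2$. Hence $D_t\gtrsim\omega_{t-2}\gtrsim\min\{\delta,Lw_t\}$, and

$$\gamma_tv_t\lesssim\frac{\delta^2\lambda_tw_t}{\min\{\delta,Lw_t\}}\le\delta\lambda_tw_t+\frac{\delta^2\lambda_t}{L}.$$

By (10) and (12), $\varphi_t\lesssim(u^2+\delta^2\lambda_t)/L$. Summing, and using $\delta^2\epsilon/u=u^2=\delta^2\kappa^{-2/3}$, proves (11).

**(iv) Any rule, any schedule: $X=\log(2+\kappa)$.** By (i) we may assume that $\kappa$ exceeds a large constant. Take $u=\delta\kappa^{-1/8}$. Call step $t$ *cheap* if

$$v_t\le\frac{u^2}{L\delta}\qquad\text{or}\qquad D_t\ge\frac{\epsilon\delta^2}{u^2}.$$

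In the first case $\gamma_tv_t\le4u^2/L$. In the second, $\gamma_tv_t\lesssim\alpha_tu^2/\epsilon\lesssim uw_t$. By (10), every cheap step has $\varphi_t\lesssim u^2/L$.

If step $t$ is not cheap, then $\omega_t\gtrsim u^2/\delta$. For $j\ge0$, (9) then gives

$$D_{t+2+j}\gtrsim\beta_2^{j/2}\,\frac{u^2}{\delta}=\beta_2^{j/2}\kappa^{1/2}\,\frac{\epsilon\delta^2}{u^2}.$$

So steps $t+2,\dots,t+\lceil c\log\kappa\rceil$ are cheap. Among any $\lceil c\log\kappa\rceil$ consecutive steps, at most two are therefore not cheap. Thus

$$\sum_{t<T}\varphi_t\lesssim\frac{\delta^2}{L}\Big(1+\frac T{\log\kappa}+T\kappa^{-1/4}\Big),$$

which implies (11).

**(v) ACProp, non-increasing schedule, $d=1$, $\kappa\ge1$.** Take $u=0$. Let $\tau$ be the first index with $\alpha_\tau\le40\epsilon/L$, or $\tau=T$ if there is none. Keep $\gamma_t=3\delta$ for $t\le\tau$, and use the adversary of B.2 afterwards.

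For $C\log(2+\kappa)\le t<\tau$, (5) gives $D_t\le2\epsilon$. Then $v_t\ge12\delta/K$, so $\varphi_t=0$.

For $t\ge\tau+2$ and $\alpha_t>0$, we have $v_t\le2v_{t-2}/\beta_2$, so $D_t\gtrsim\min\{\delta,Lv_t\}$. Hence $Lv_t\lesssim\epsilon\delta/\min\{\delta,Lv_t\}$, which gives $Lv_t\lesssim\sqrt{\epsilon\delta}$. Since $\varphi_t\le4\delta v_t$,

$$\sum_{t<T}\varphi_t\lesssim\frac{\delta^2}{L}\big(\log(2+\kappa)+T\kappa^{-1/2}\big).$$

If $T_0\ge C\log(2+\kappa)$, Lemma B.2 applies for all $T\le cT_0\kappa^{1/2}$.

Together with Appendix A, cases (i)–(v) prove Theorems 3.1–3.3.

## C Lower bound with noisy gradients

**Lemma C.1.** *Let $\sigma>0$. Then $N\gtrsim L\Delta\sigma^2\chi^2/\delta^4$ in each of the following cases:*

1. *any rule, with $\chi=1$;*
2. *any rule, with $\chi=\sigma/\epsilon\ge1$;*
3. *AdaShift, with $\chi=\delta/\epsilon\ge1$.*

*Proof.* Fix a schedule and $T\le cL\Delta\sigma^2\chi^2/\delta^4$. The noise will be driven by independent uniform signs $\xi_t$. We define the run on the finite tree of sign histories and then interpolate.

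**Coordinates.** Use two coordinate vectors $e,e_0$ and further disjoint coordinate blocks $V_1,\dots,V_T$. For each history $\pi\in\{\pm1\}^{t-1}$, choose a unit vector $y_\pi\in V_t$ so that the $2^t$ vectors $\pm y_\pi$ are pairwise at distance at least $1$. By the usual sphere-packing bound, $\dim V_t=O(t)$ suffices.

Let $\gamma=2\delta$. Let $h$ be the odd function whose derivative equals $1$ on $[0,\Gamma/2]$, decreases linearly to $0$ at $3\Gamma/2$, and vanishes afterwards. Then $|h|\le\Gamma$, and $h'$ is $1/\Gamma$-Lipschitz.

**The run.** Each history $\pi$ of length $t-1$ carries a position $x$ and a number $z$, both zero at the root. Prescribe

$$F=h(z),\qquad G=\gamma h'(z)e,\qquad g_t=G+\xi_t\big(\zeta_te+\tfrac\sigma2y_\pi\big).$$

In cases 1 and 3, take $\zeta_t=0$. In case 2, choose $\zeta_t\in\{\sigma/2,\sigma/6\}$ so that both possible values of $\langle g_t,e\rangle$ are at least $\sigma/6$ from the prediction. This is possible because the sets $\{\pm\sigma/2\}$ and $\{\pm\sigma/6\}$ are $\sigma/3$ apart. The noise has conditional mean zero and norm at most $\sigma$.

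Positions follow (1). The block $V_t$ has seen only zeros before step $t$, so its denominators equal $\epsilon$. It moves by $-\xi_tw_ty_\pi$, where $w_t=\alpha_t\sigma/(2\epsilon)$, and never moves again.

Let $D_t$ be the denominator of the coordinate $e$, and put

$$a_t=\frac{\alpha_t\gamma^2}{D_t},\qquad b_t=\frac{\alpha_t\gamma\zeta_t}{D_t},\qquad\mu_t=\frac{Kw_t^2}{16},$$

$$H_t=\min\{a_t,\mu_t\}+\xi_tb_t\mathbf 1\{b_t\le\mu_t\}.$$

Define $z_t=\gamma\langle x_t,e\rangle+\sum_{k<t}H_k$. The terms $H_k$ raise the objective in the fresh blocks, which cancels the progress made along $e$.

The first step needs one modification. Let $\eta=\alpha_1/\epsilon$. If $K\eta\ge4$, add $\gamma e_0$ to the gradient at the root, and replace $\min\{a_1,\mu_1\}$ in $H_1$ by $a_1=\eta\gamma^2$. In that case every later position has $e_0$-coordinate $-\eta\gamma$.

**Interpolation.** Take two histories with positions $x,x'$ and numbers $z,z'$, and let $\ell=\|x-x'\|$. Write $z'-z=\gamma\langle x'-x,e\rangle+W$.

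Steps shared by the two paths do not contribute to $W$. Any other step $k$ taken by at least one path contributes at most $4\mu_k=Kw_k^2/4$. It also separates the two positions by at least $w_k$ in the block $V_k$.

The modified term $a_1$ matters only when exactly one history is the root. There $a_1\le K(\eta\gamma)^2/4$, and the positions differ by $\eta\gamma$ along $e_0$. In all cases, $|W|\le K\ell^2/4$.

The standing assumption gives $\gamma^2\le K\Gamma/4$. Therefore

$$\gamma|h'(z')-h'(z)|\le\frac{\gamma^2\ell}{\Gamma}+\gamma\min\Big\{1,\frac{|W|}\Gamma\Big\}\le\frac{\gamma^2\ell}\Gamma+\gamma\sqrt{\frac{|W|}\Gamma}\le\frac{K\ell}2,$$

$$|h(z')-h(z)-\gamma h'(z)\langle x'-x,e\rangle|\le|W|+\frac{\gamma^2\ell^2}{2\Gamma}\le\frac{K\ell^2}2.$$

The extra root gradient $\gamma e_0$ adds at most $\gamma\le K\ell/4$ to the first bound and $\gamma\ell\le K\ell^2/4$ to the second. Hence (8) holds. Lemma B.1 gives one function $f$ that realizes the whole tree.

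If all $\alpha_t>0$, distinct histories have distinct positions. The noise law then depends only on the current point.

**The gradient stays large.** Let $\tau$ be the first $t$ with $|z_t|>\Gamma/2$. For $t<\tau$ we have $h'(z_t)=1$, so $\|G_t\|\ge2\delta$.

At the first step, the uncancelled part of $a_1$ is at most $4\gamma^2/K$. Also $b_1\le\gamma w_1$, so $b_1>\mu_1$ implies $b_1\le16\gamma^2/K$. Thus $|z_2|\le20\gamma^2/K\le\Gamma/6$.

For $2\le t<\tau$,

$$z_{t+1}-z_t=-(a_t-\mu_t)_+-\xi_tb_t\mathbf 1\{b_t>\mu_t\}. \tag{13}$$

Moreover $D_t\gtrsim\chi\epsilon$. This is trivial in case 1, follows from the choice of $\zeta_{t-1}$ in case 2, and follows from $\langle g_{t-1},e\rangle=\gamma$ in case 3.

It follows that $a_t\lesssim w_t\delta^2/(\chi\sigma)$. Maximizing over $w_t$ gives

$$(a_t-\mu_t)_+\lesssim\frac{\delta^4}{L\chi^2\sigma^2}.$$

For small $c$, these terms sum to at most $\Gamma/6$.

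The last term of (13) is a martingale difference, and it vanishes except in case 2. There $b_t\lesssim w_t\delta/\chi$. So $b_t>\mu_t$ forces $w_t\lesssim\delta/(L\chi)$, and hence $b_t\lesssim\delta^2/(L\chi^2)$. The total variance up to time $\min\{\tau,T\}$ is at most

$$\frac{CT\delta^4}{L^2\chi^4}\le\frac{Cc\,\Delta\epsilon^2}{L}\le Cc\,\Delta^2.$$

For small $c$, Doob's maximal inequality keeps this martingale within $\Gamma/6$ with probability at least $3/4$. On that event $\tau>T$, so $\|G_t\|\ge2\delta$ for all $t\le T$. ∎

**Completion of Theorems 4.1 and 4.2.** The three cases of Lemma C.1 give, in order, the terms $T_0\sigma^2/\delta^2$, $T_0\sigma^4/(\epsilon^2\delta^2)$ and $T_0\sigma^2/\epsilon^2$. When the condition $\chi\ge1$ fails in case 2 or 3, the corresponding term is dominated by the first.

The instances of Appendix B are admissible for every $\sigma$. Cases (i)–(iii) give the terms $T_0$, $T_0\kappa$ and $T_0\kappa^{2/3}$, and the last two are dominated by $T_0$ when $\kappa<1$. This proves the lower bounds in (2) and (3).

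Only the term $T_0\kappa^{2/3}$ used monotonicity of the schedule. When $\sigma^3\ge\epsilon\delta^2$, it is dominated by $T_0\sigma^4/(\epsilon^2\delta^2)$, which proves the last claim of Theorem 4.2. ∎
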